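# Three-Stage Group Testing with Nearly Minimal Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ elements is defective independently with probability $r$, and that all defectives must be identified, without error, by group tests. Damaschke and Sheikh Muhammad showed that 4 stages of parallel queries meet the entropy lower bound within a factor $1+o(1)$ as $r\to0$, and they asked whether 3 stages are enough. We determine, up to a polylogarithmic factor, how close 3 stages can get. For small $r$ and $n\ge r^{-2}$ we give a 3-stage strategy whose expected query number exceeds the entropy by only $O(r^{1-\ln 2})$ per defective. Conversely, for small $r$ and any $n$, every error-free 3-stage strategy exceeds the entropy by at least $r^{1-\ln2}/\log^{52}(1/r)$ per defective. Hence the exponent $1-\ln 2\approx0.307$ is optimal for 3 stages.

**Keywords:** group testing, parallel queries, randomized algorithm, entropy, redundancy, lower bound

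## 1 Introduction

In group testing we have to find an unknown set $X$ of defectives among $n$ elements. We may query any subset, called a pool. The answer is positive if the pool meets $X$, and negative otherwise. Queries are arranged in stages, and the pools of a stage may depend only on answers from earlier stages. We work in the statistical model, where elements are defective independently with a known probability $r$. We write $d=rn$ for the expected number of defectives. A strategy, possibly randomized, is *exact* if its output is always correct.

Throughout the paper, $\log$ has base 2, $h$ is the binary entropy function, and
$$L=\log(1/r),\qquad \lambda=\ln(1/r),\qquad \alpha=1-\ln2 .$$
We assume that $r$ is below a sufficiently small absolute constant. Asymptotic notation refers to $r\to0$ and is uniform in $n$.

An exact strategy needs at least $nh(r)=dL+O(d)$ queries on average. The excess of its expected query number over $nh(r)$, divided by $d$, is its *redundancy*. Damaschke and Sheikh Muhammad [9, Theorem 6] achieved redundancy $o(L)$ in 4 stages; the best choice of the parameter in their proof gives $O(\sqrt L)$. They left the case of 3 stages open.

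Fewer stages cannot work. One stage requires essentially individual testing [5]. Mézard and Toninelli [12] proved that exact 2-stage strategies need $(\log e-o(1))L$ queries per defective when first $n\to\infty$ and then $r\to0$; see also [3]. At the other extreme, the optimal nested strategy is sequential, yet its redundancy stays near $0.03$ as $r\to0$ [15, 2]. For $d=n^\theta$ with fixed $\theta<1$, and with a vanishing error probability allowed, 2 stages meet the entropy bound within a factor $1+o(1)$. This is due to Scarlett [14], and an efficient version is given in [8]. We refer to [4] for a survey.

*Our main contribution is that the smallest redundancy of an exact 3-stage strategy is $r^{\alpha}$, up to a polylogarithmic factor in $1/r$, for all small $r$ and $n\ge r^{-2}$.* The upper bound $O(r^\alpha)$ is Theorem 1. It answers the question from [9], and it replaces an error term that grows as $r\to0$ with one that vanishes polynomially. The lower bound $r^\alpha L^{-52}$ is Theorem 2. It holds for arbitrary pools in all three stages. We do not claim it for more stages, or for strategies that may err.

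The exponent has a simple meaning. In a design with $nh(r)$ pools, half of them positive, a typical element belongs to about $\lambda$ pools. All of these are positive by chance with probability about $2^{-\lambda}=r^{\ln2}$. Thus a fraction of about $r^\alpha$ of the remaining candidates is really defective. This small excess makes the answers dependent.

Several ingredients are borrowed. The upper bound follows Scarlett's plan [14] of estimating $X$ first and repairing the estimate later. It uses a design with a nearly constant number of pools per element, as in [12, 7], and refines the first-moment analysis of Coja-Oghlan et al. [7] to second order. The lower bound uses the well-known observation that the last stage must test all undecided elements separately [12, 3], the coding argument of Paturi, Pudlák and Zane [13], and Marton's inequality [10]. Counting disjoint structures in order to get a Lipschitz function is a device of Bollobás [6]. The idea of bounding the joint entropy of overlapping pools appears in Agarwal, Jaggi and Mazumdar [1], who consider the pools through one element at a time. Our bound on this entropy is obtained differently, by planting extra defectives.

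## 2 Three Stages Very Close to the Entropy Lower Bound

Given the answers to some pools, a *survivor* is an element that lies in no negative pool. A survivor is *confirmed* if it is the only survivor in some pool, and *undecided* otherwise. Confirmed survivors are defective. A pool is *private* to a defective if it contains this defective and no other. A set of elements is *consistent* if it would produce the given answers.

We will split the elements into blocks, so assume for now that $r^{-2}\le n\le3r^{-2}$. Put $\xi=\lambda^2/\sqrt d=O(\lambda^2\sqrt r)$. For a constant $C_0$ to be fixed below, let
$$m=\Big\lceil \frac d{\ln2}\Big\rceil,\qquad T=\Big\lceil \frac{d(\lambda+1)+C_0dr^\alpha}{\ln 2}\Big\rceil,\qquad \Delta=\Big\lceil \frac Tm\Big\rceil .$$
Then $T=nh(r)+O(dr^\alpha)$ and $T/m=\lambda+1+o(1)$.

We form $\Delta$ layers of $m$ cells each. In every layer, every element independently joins one cell chosen uniformly at random. The first $T$ cells are the pools of stage 1, so only the last layer may be queried incompletely. Let $k=|X|$.

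**Lemma 1.** *With probability $1-O(r^2)$ the following statements hold.*

*(a) $k=(1+O(\xi))d$.*

*(b) In every layer, the number of positive pools is half the number of pools, up to $O(\xi d)$.*

*(c) At most $r^{0.35}d$ defectives have fewer than $0.1\lambda$ private pools, and only $o(d)$ defectives have fewer than $0.48\lambda$ private pools.*

*Proof.* Chernoff's bound gives (a). Fix such an $X$. A cell is free of defectives with probability $1/2+O(\xi)$. In a given layer, a given defective is also alone among the defectives of its cell with probability $1/2+O(\xi)$.

Hence its number $z$ of private pools in the complete layers is binomial, with $\lambda+O(1)$ trials. Thus $\Pr(z<0.48\lambda)=o(1)$, and
$$\Pr(z<0.1\lambda)\le 9^{0.1\lambda}\,\mathbb E\,9^{-z}=O\big(9^{0.1\lambda}(5/9)^\lambda\big)=O(r^{0.36}).$$
The counts in (b) and (c) depend on $k\Delta$ independent choices of cells, and each choice affects them by at most 3. By the bounded differences inequality [11], they deviate from their means by more than $\xi d$ with probability $e^{-\Omega(\lambda^3)}$. □

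**Lemma 2.** *Let $\ell_0=\lceil r^{1/3}d\rceil$. If $C_0$ is large enough then, with probability $1-O(r^2)$, every consistent set $X'$ with $|X'|\le k$ satisfies $|X\setminus X'|\le\ell_0$.*

*Proof.* Fix $X$ and the cells of all defectives so that (a)–(c) hold. The non-defectives now survive independently, each with probability at least $0.49^\Delta\ge r^{0.8}$. With probability $1-O(r^2)$, at least $k$ of them survive. Adding non-defective survivors to $X'$ preserves both consistency and $X\setminus X'$. So it suffices to consider $|X'|=k$.

Let $E_\ell$ be the expected number of consistent sets that arise from $X$ by replacing $\ell$ defectives with $\ell$ non-defectives. We show that $E_\ell\le\exp(-r^{-1/2})$ for $\ell_0\le\ell\le k$, which proves the lemma.

Let $W=T/2+O(\xi\lambda d)$ be the number of positive pools. Let $u$ be the number of positive pools missed by the $j=k-\ell$ retained defectives. The new elements must hit these $u$ pools and avoid all $T-W$ negative pools.

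If a layer received a Poisson number of new elements with mean $\ell$, then its cells would be missed independently with probability $s=e^{-\ell/m}$. This Poisson number equals $\ell$ with probability at least $1/(e\sqrt\ell)$. Hence a fixed replacement is consistent with probability at most
$$(e\sqrt\ell)^\Delta\, s^{T-W}(1-s)^u. \tag{1}$$
There are at most $\binom k\ell\binom n\ell$ replacements, and $\ln\binom n\ell\le\ell\lambda+\ell\ln(ed/\ell)$.

*Case 1: $s\ge2/3$.* Put $\beta=\ell/d$, and let $u_0$ be the smallest value of $u$ over all choices of the $\ell$ removed defectives. Since $(T-W)/m\ge\lambda/2$, we get from (1)
$$\frac{\ln E_\ell}{\ell}\le\frac\lambda2+2\ln\frac1\beta-\frac{u_0}\ell\ln\frac1{1-s}+O(1).$$
All private pools of removed defectives count towards $u$.

If $\beta\le e^{-10}$, then (c) gives $u_0\ge0.09\lambda\ell$, and $1-s\le\beta$. If $\beta>e^{-10}$, then (c) gives $u_0\ge0.47\lambda\ell$, and $0.47\ln 3>0.516$. In both cases $\ln E_\ell\le-0.01\lambda\ell$.

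*Case 2: $s<2/3$.* Here we use $u\ge W-j\Delta$ and $\ell\ln(ed/\ell)\le d$. Inserting the value of $T$ yields
$$\ln E_\ell\le-C_0dr^\alpha+j\ln\frac{ek}j+\frac T2\ln\big(4s(1-s)\big)+j\Big(\Delta\ln\frac1{1-s}-\lambda\Big)+O(\xi\lambda d). \tag{2}$$
The third term is never positive, and the last is $o(dr^\alpha)$. Moreover, $\ln(2s)=j/m+O(\xi)$.

If $j\le d/\lambda$, then $s=1/2+O(1/\lambda)$, and the large bracket in (2) is $-\alpha\lambda+O(1)$. The second and fourth terms add up to at most $j\ln(C_1r^\alpha d/j)\le C_1r^\alpha d$, where $C_1$ does not depend on $C_0$. We choose $C_0=C_1+1$ and get $\ln E_\ell\le-dr^\alpha/2$.

If $j>d/\lambda$, the second term is $O(j\ln\lambda)$. The fourth is $j\lambda\varphi+O(j)$, where $\varphi=\ln\frac1{1-s}-1$. For $s\le0.6$ we have $\varphi<-0.08$, hence $\ln E_\ell\le-0.07d$.

For $0.6<s<2/3$ we have $j\lambda=(1+o(1))T\ln(2s)$, hence
$$\frac{\ln E_\ell}{T}\le \tfrac12\ln\big(4s(1-s)\big)+\varphi\ln(2s)+o(1).$$
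If $s\le1-1/e$, the first summand is below $-0.02$ and $\varphi\le0$. Otherwise the first summand is below $-0.036$, and the second is at most $(\ln3-1)\ln(4/3)<0.029$. Thus $\ln E_\ell\le-0.005\,T$. □

**Theorem 1.** *For all sufficiently small $r$ and all $n\ge r^{-2}$ there is an exact 3-stage strategy with redundancy $O(r^{1-\ln2})$.*

*Proof.* Split the elements into blocks with sizes between $r^{-2}$ and $3r^{-2}$, and treat them in parallel. We describe the strategy for one block.

In stage 1 we query the above design and compute a smallest consistent set $\hat X$. In stage 2 we query $\lceil8\ell_0\lambda\rceil$ random pools. Each of them contains every element outside $\hat X$ independently with probability $1/(2\ell_0)$. In stage 3 we test all undecided survivors individually. This strategy is exact.

Suppose that the events in Lemmas 1 and 2 occur. Then $|\hat X\setminus X|\le|X\setminus\hat X|\le\ell_0$. A fixed pool of stage 2 discards a fixed non-defective outside $\hat X$ with probability at least $1/(4\ell_0)$. So this element survives with probability at most $r^2$, and on average at most $\ell_0+3$ non-defectives survive altogether.

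An undecided defective either has no private pool in stage 1, or shares such a pool with a non-defective survivor. There are at most $r^{0.35}d$ defectives of the first kind. There are at most $\Delta$ of the second kind per non-defective survivor. Hence stages 2 and 3 need $O(\ell_0\lambda)=o(dr^\alpha)$ expected queries, because $\alpha<1/3$.

The failure of Lemma 1 or 2 adds only $O(r^2n)=O(1)$ expected queries. □

**Remarks:**

(1) In the statistical model the strategy can be made deterministic by fixing its random choices.

(2) Suppose instead that exactly $d$ elements are defective, where $d\ge\sqrt n$ is known and $r=d/n$ is small. After a random shuffle, the number of defectives in a block is hypergeometric and still satisfies Lemma 1(a). Nothing else about the distribution of $X$ was used. Since $nh(r)\le\log\binom nd+\log(n+1)$, we get $\log\binom nd+O(d(d/n)^\alpha)$ expected queries for every such input.

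(3) Finding $\hat X$ by exhaustive search in each block takes time linear in $n$ for fixed $r$, but exponential in a power of $1/r$. We do not know how to reach this redundancy in time polynomial in $n$ and $1/r$.

## 3 Early versus Late Queries

The lower bound has two parts. In this section we show that a strategy with small redundancy must ask almost all its queries in stage 1. In Section 4 we show that so many nonadaptive queries cannot have nearly independent answers.

For both sections we put
$$w=dr^\alpha L^{-52},\qquad D=8L,$$
and we assume that some exact 3-stage strategy needs at most $nh(r)+w$ expected queries. By fixing its random choices we make it deterministic. By running it on many disjoint copies of the instance we make $n$ as large as we like, for the given $r$.

Let $T_i$ be the number of queries in stage $i$, and $Y_i$ the vector of answers. The answers determine $X$, so their joint entropy is $nh(r)$. Therefore the three nonnegative *losses*
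$$T_1-H(Y_1),\qquad \mathbb ET_2-H(Y_2\mid Y_1),\qquad \mathbb ET_3-H(Y_3\mid Y_1,Y_2)$$
add up to at most $w$. We will also use the inequality
$$h(p)\le cp+2^{1-c}\qquad(c\ge0). \tag{3}$$
It holds because the maximum of $h(p)-cp$ is $\log(1+2^{-c})$.

For the rest of this section, survivors and private pools refer to stages 1 and 2 together. Let $V$ be the set of survivors, and $V'$ the set of undecided survivors.

**Lemma 3.** *We have $T_3\ge|V'|$, $\mathbb ET_3=O(d)$ and $\mathbb E|V|=O(d)$.*

*Proof.* For $v\in V'$, both $V$ and $V\setminus\{v\}$ are consistent. To distinguish them, stage 3 needs a pool whose only survivor is $v$. Hence $T_3\ge|V'|$.

Apply (3) with $c=2$ to the conditional probabilities that the elements of $V'$ are defective. This gives
$$\mathbb ET_3-w\le H(X\mid Y_1,Y_2)\le2d+\tfrac12\mathbb E|V'|\le 2d+\tfrac12\mathbb ET_3 .$$
Finally, $|V|\le|X|+|V'|$. □

Next we set aside a few pools, so that no survivor lies in many of the others. Start with $G=\emptyset$. As long as some survivor lies in more than $D$ pools disjoint from $G$, add the first such survivor to $G$. In the end, call a pool of stage 1 or 2 *exceptional* if it meets $G$, and *ordinary* otherwise.

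Exceptional pools are positive, and every survivor lies in at most $D$ ordinary pools. An ordinary pool is *crowded* if it contains more than $D^2$ survivors. A defective is *anchored* if it is the only survivor in some ordinary pool.

**Lemma 4.** *We have $H(G)=O(w)$. On average, $O(w)$ pools are exceptional, $O(d/D)$ pools are crowded, and $O(d/D)$ defectives are not anchored.*

*Proof.* Let $x$ be the expected number of exceptional pools. Once $G$ is known, their answers need not be encoded. Hence $H(Y_1,Y_2)\le H(G)+T_1+\mathbb ET_2-x$, which implies $x\le w+H(G)$.

We also have $\mathbb E|G|\le x/D$. So (3) with $c=2L$ gives $H(G)\le x/4+2dr$. As $dr\le w$, both $x$ and $H(G)$ are $O(w)$. The number of crowded pools is at most $|V|D/D^2$.

A defective that is not anchored belongs to one of three types.

*It has no private pool.* Making it non-defective changes no answer in stages 1 and 2, so it becomes a non-defective survivor. Hence there are at most $\frac r{1-r}\mathbb E|V|=O(rd)$ such defectives on average.

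*It has a private pool that is exceptional or crowded.* There are $O(w+d/D)$ such defectives on average.

*It has private pools, and all of them are ordinary and not crowded.* Then it is undecided. Let $x'$ be the expected number of these defectives. Following [13], we encode $X$, given $Y_1$ and $Y_2$, by going through $V'$ in random order. We spend one bit per element, except when all other survivors of one of its pools have already been declared non-defective.

The other survivors in a private pool are non-defective and thus belong to $V'$. So a defective of the third type costs nothing with probability at least $D^{-2}$. It follows that
$$\mathbb E|V'|-w\le H(X\mid Y_1,Y_2)\le\mathbb E|V'|-x'/D^2 .$$
Hence $x'\le D^2w=O(d/D)$. □

**Proposition 1.** *Under the assumptions of this section, $T_1=dL+O(d)$.*

*Proof.* By Lemma 3 it suffices to prove $\mathbb ET_2=O(d)$.

Call a pool $b$ of stage 2 *critical* if it is ordinary, is not crowded, and contains a defective that is the only survivor in some ordinary pool other than $b$. Let $g$ be the expected number of critical pools.

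Choose one anchoring pool for every anchored defective. A positive pool of stage 2 that is not critical is exceptional, or crowded, or one of the chosen pools, or an ordinary pool containing a defective that is not anchored. By Lemma 4 there are $O(d)$ such pools on average. Now (3) with $c=2$ gives $H(Y_2\mid Y_1)\le2g+O(d)+\frac12\mathbb ET_2$, and therefore
$$\mathbb ET_2\le4g+O(d). \tag{4}$$

We bound $g$ by predicting the answers of critical pools. Give the pools of stage 2 independent uniform labels from $[0,1]$, and give the pools of stage 1 the label 1. Let $\delta_1=D^{-5}$ and $\delta_2=D^{-7}$.

An element is *$\delta$-visible* if all its ordinary pools are positive and have labels above $\delta$. Such an element is a survivor. An ordinary pool is *$\delta$-open* if it is positive, has a label above $\delta$, and contains no $\delta$-visible element.

Consider an ordinary pool $b$ with label at most $\delta_2$. Call $v\in b$ a *witness* if all its ordinary pools other than $b$ are positive and have labels above $\delta_1$. Let $a(b)$ be the first $\delta_1$-open pool that contains a witness. Let $\mathcal E_b$ be the event that $a(b)$ exists and is also $\delta_2$-open. This event is determined by $Y_1$, $G$, the labels, and the answers of the pools with labels above $\delta_2$.

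We estimate its probability over the labels, for fixed $X$, given that the label of $b$ is at most $\delta_2$.

*Suppose that $b$ is negative.* Condition on the set of pools with labels at most $\delta_1$. This determines $a(b)$. If $a(b)$ exists, it contains a defective outside $b$. This defective is $\delta_2$-visible unless one of its at most $D$ ordinary pools has a label at most $\delta_2$. Hence $\Pr(\mathcal E_b)\le D\delta_2/\delta_1=1/D$.

*Suppose that $b$ is critical,* and let $v\in b$ be the only survivor in an ordinary pool $a\ne b$. At most $D^3$ ordinary pools share a survivor with $b$. In each of them mark one survivor outside $b$, if there is one. With probability at least $1-(D^3+1)D\delta_1\ge1/2$, the element $v$ is a witness and all marked survivors are $\delta_1$-visible.

In that case $a$ is $\delta_1$-open, so $a(b)$ exists. As $b$ is positive, every witness is a survivor. Thus $a(b)$ is one of the at most $D^3$ pools above. Being $\delta_1$-open, it contains no marked survivor, so all its survivors lie in $b$. None of them is $\delta_2$-visible. Hence $\Pr(\mathcal E_b)\ge1/2$.

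Now we encode $Y_2$, given $Y_1$, $G$ and the labels, starting with the pools whose labels exceed $\delta_2$. We spend at most one bit per answer, except that we assign probability $3/4$ to a positive answer of $b$ whenever $\mathcal E_b$ occurs. This saves $\log(3/2)>1/2$ bits if $b$ is positive, and costs one extra bit otherwise. Therefore
$$\mathbb ET_2-w-H(G)\le H(Y_2\mid Y_1,G)\le\mathbb ET_2-\delta_2\Big(\frac g4-\frac{\mathbb ET_2}D\Big).$$
Thus $g\le4\,\mathbb ET_2/D+O(D^7w)$. Together with (4) this yields $\mathbb ET_2=O(d)$. □

## 4 Overlapping Pools versus Independent Answers

From now on we consider stage 1 only. The loss of a family of pools is their number minus the entropy of their answers. It does not increase when pools are dropped. We have $dL+O(d)$ pools with loss at most $w$, and we are going to derive a contradiction.

The plan is to plant additional defectives in some pools and to observe only the other pools. We show that the planted defectives can be located, and also that they cannot. First we make the design more regular.

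**Lemma 5.** *There are disjoint families $A$ and $B$ of pools, a set $V_0$ of elements, and an integer $\Delta=\lambda-O(1)$, with the following properties.*

*(a) The loss of $A\cup B$ is at most $2w$.*

*(b) Every pool has at most $1/r$ elements, and every element lies in at most $D$ pools.*

*(c) $|A|=\Theta(dL)$, $|B|=\Theta(d)$ and $|V_0|=\Omega(n/L)$.*

*(d) Every element of $V_0$ lies in exactly one pool of $B$ and in at least $\Delta$ pools of $A$.*

*Proof.* A pool with more than $1/r$ elements has an answer of entropy at most $h(1/e)<0.95$. So there are only $O(w)$ such pools, and we drop them.

Call an element heavy if it lies in more than $D$ of the remaining pools. Let $x/r$ be the number of incidences between heavy elements and pools. The states of all heavy elements have entropy at most $h(r)\,x/(rD)\le x/4$. On average, heavy defectives make at least $x/2$ pools positive. Thus the loss is at least $x/4$, and so $x\le4w$.

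We delete the heavy elements from all pools. The old answers are determined by the new answers and the states of the heavy elements. Hence the loss grows by at most $w$, and (a) and (b) hold.

A pool with fewer than $(\ln2-1/L)/r$ elements has an answer of entropy $1-\Omega(L^{-2})$. There are only $O(wL^2)=O(d)$ such pools. So the average number of pools per element is at least $\lambda-C$, for a constant $C$. By (b), at least $n/D$ elements lie in at least $\lambda-C-1$ pools.

Put each pool into $B$ independently with probability $1/D$, and into $A$ otherwise. Each of these elements gets exactly one pool in $B$ with probability $\Omega(1)$. Hence a constant fraction of them does so with probability $\Omega(1)$. The sizes of $A$ and $B$ are concentrated, so some split satisfies (c) and (d). □

For a set $Z$ of elements, let $\partial Z$ be the set of pools in $A$ that meet $Z$. We observe $Y=\partial X$. For any pool $t$, let $y_t\in\{0,1\}$ be its answer.

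For $t\in B$, let $\epsilon_t$ be the total variation distance between the distributions of $\partial X$ and $\partial(X\setminus t)$. For any two pools $a,b$ put $\rho_{ab}=r|a\cap b|$. By Lemma 5(b), $\sum_b\rho_{ab}\le D$ for every $a$.

**Lemma 6.** *On average over $t\in B$ we have $\epsilon_t=O(\sqrt{w/d})$ and $\sum_{a\in A}\rho_{ta}^2=O(Lw/d)$.*

*Proof.* Let $I_t$ be the mutual information of $y_t$ and $Y$. The loss of $A\cup B$ is at least $\sum_{t\in B}I_t$, so the average of $I_t$ is $O(w/d)$.

The pool $t$ is negative with probability at least $1/3$. Given this event, $Y$ is distributed as $\partial(X\setminus t)$. Pinsker's inequality gives $\epsilon_t^2=O(I_t)$, which proves the first claim. It also gives $\operatorname{Var}\mathbb E[y_t\mid Y]=O(I_t)$.

For any two pools,
$$\operatorname{Cov}(y_a,y_b)=(1-r)^{|a\cup b|}\big(1-(1-r)^{|a\cap b|}\big)\in[\rho_{ab}/18,\ \rho_{ab}].$$
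Let $q=\sum_{a\in A}\rho_{ta}^2$ and $S=\sum_{a\in A}\rho_{ta}y_a$. Then $\operatorname{Cov}(y_t,S)\ge q/18$. The symmetric matrix $(\rho_{ab})$ has row sums at most $D$, hence $\operatorname{Var}S\le Dq$.

Since $S$ is a function of $Y$, the Cauchy–Schwarz inequality yields $(q/18)^2\le O(I_t)\,Dq$. Thus $q=O(LI_t)$. □

Now we plant. Put
$$K=L^{13},\qquad N=\lceil dr^\alpha/K\rceil,\qquad J=\lceil Kr^{-\alpha/2}\rceil .$$
Note that $w=dr^\alpha/K^4\le N$ and $NJ=\Theta(dr^{\alpha/2})$.

Choose $t_1,\dots,t_N\in B$ independently and uniformly, and let $R=\{t_1,\dots,t_N\}$. For $i\le N$ and $j\le J$, draw a *batch* $Z_{ij}$ that contains every element of $t_i$ independently with probability $r$. Let $Z$ be the union of all batches, and let
$$Y^*=Y\cup\partial Z .$$
The next lemma says that $Y^*$ does not reveal where we have planted.

**Lemma 7.** *Let $M=M(Y^*)\subseteq A$ be computed from $Y^*$ and independent random choices. If $\mathbb E|M|=O(|A|/K)$, then $\mathbb E|M\cap\partial Z|=o(NJ/L)$.*

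*Proof.* By symmetry it suffices to show $\mathbb E|M\cap\partial Z_{11}|=o(1/L)$. Fix $t_1=t$.

Adding one batch from $t$ turns the distribution of $\partial(X\setminus t)$ into that of $\partial X$. Applying the same random operation to two distributions cannot increase their distance. By the triangle inequality, the distribution of $Y\cup\partial Z_{12}\cup\dots\cup\partial Z_{1J}$ is therefore within distance $J\epsilon_t$ of the distribution of $\partial(X\setminus t)$.

Let $Y^\circ=Y\cup\bigcup_{i\ge2,\,j\le J}\partial Z_{ij}$. The set $X\cap t$ is distributed as a batch and is independent of $X\setminus t$. Hence the pairs
$$(Z_{11},\,Y^*)\qquad\text{and}\qquad(X\cap t_1,\,Y^\circ)$$
have distributions at distance at most $J\,\mathbb E\epsilon_{t_1}=O(1/K)$, by Lemma 6. In particular, $M^\circ=M(Y^\circ)$ also has expected size $O(|A|/K)$.

The pool $t_1$ is independent of $(X,M^\circ)$. At most $D\sum_{a\in M^\circ}|X\cap a|$ pools $t\in B$ have the property that $\partial(X\cap t)$ meets $M^\circ$. Since $\mathbb E|X\cap a|^2\le2$, the Cauchy–Schwarz inequality bounds the expectation of this number by $D\sqrt{2|A|\,\mathbb E|M^\circ|}$.

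Consequently, $\partial Z_{11}$ meets $M$ with probability
$$p\le O(1/K)+\frac{D\sqrt{2|A|\,\mathbb E|M^\circ|}}{|B|}=O(L^2K^{-1/2}).$$
Finally, $|\partial Z_{11}|\le D|Z_{11}|$ and $\mathbb E|Z_{11}|^2\le2$. Therefore
$$\mathbb E|M\cap\partial Z_{11}|\le D\sqrt{2p}=O(L^2K^{-1/4})=o(1/L).\qquad □$$

To detect the planted elements we use a packing number. For every $v\in V_0$ fix a set $S_v\subseteq\partial\{v\}$ of exactly $\Delta$ pools. For $y\subseteq A$, let $F_R(y)$ be the largest number of pairwise disjoint sets $S_v\subseteq y$, where $v$ ranges over the elements of $V_0$ that lie in a pool of $R$.

Let $M_R(y)\subseteq y$ be the union of one such largest family, chosen by a fixed rule. Then $|M_R(y)|=\Delta F_R(y)$, and for all $y,y'\subseteq A$,
$$F_R(y)\le F_R(y')+|M_R(y)\setminus y'|. \tag{5}$$
In particular, adding or removing one pool changes $F_R$ by at most 1.

Let $U$ be a uniformly random subset of $A$, independent of $R$. Marton's inequality [10] implies that every function $f$ with this Lipschitz property, and every random set $Y'\subseteq A$, satisfy $|\mathbb Ef(Y')-\mathbb Ef(U)|\le\sqrt{|A|(|A|-H(Y'))}$. We apply it for each value of $R$ and use the concavity of the square root. For any $Y'$, possibly dependent on $R$, we get
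$$|\mathbb EF_R(Y')-\mathbb EF_R(U)|\le\sqrt{|A|\,\big(|A|-H(Y'\mid R)\big)}. \tag{6}$$

**Lemma 8.** *The sets $M_R(Y)$ and $M_R(Y^*)$ have expected size $O(|A|/K)$. Moreover,*
$$\mathbb EF_R(Y^*)-\mathbb EF_R(Y)=\Omega(NJ/L).$$

*Proof.* The pools of $R$ contain at most $N/r$ elements, and each $S_v$ is contained in $U$ with probability $2^{-\Delta}=O(r^{\ln2})$. Hence
$$\mathbb EF_R(U)=O(Nr^{-\alpha})=O(d/K).$$
This is the place where the exponent $\alpha$ enters.

As $Y$ is independent of $R$, (6) gives $\mathbb EF_R(Y)\le O(d/K)+\sqrt{2|A|w}=O(d/K)$. By (5) and $\mathbb E|\partial Z|\le NJD$, the same bound holds for $\mathbb EF_R(Y^*)$. Multiplying by $\Delta$ proves the first claim.

A batch contains an element of $V_0$ with probability at least $r|V_0|/(2|B|)=\Omega(1/L)$. Call a batch $Z_{ij}$ *spoiled* if $\partial Z_{ij}$ meets $M_R(Y)$, or meets $\partial Z_{i'j'}$ for another batch. Every unspoiled batch that meets $V_0$ adds one more set to the packing. So it remains to show that only $o(NJ/L)$ batches are spoiled on average.

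Given $t_1,\dots,t_N$, a pool $a\in A$ belongs to $\partial Z_{ij}$ with probability at most $\rho_{t_ia}$. Put $\omega_a=\sum_i\rho_{t_ia}$. The expected number of spoiled batches is at most
$$J\,\mathbb E\sum_{a\in M_R(Y)}\omega_a+J^2\,\mathbb E\sum_{a\in A}\omega_a^2. \tag{7}$$
By the independence of the $t_i$, Lemma 6, and $w\le N$,
$$\mathbb E\sum_{a\in A}\omega_a^2\le O(NLw/d)+N^2|A|\Big(\frac D{|B|}\Big)^2=O(N^2L^3/d).$$
Apply the Cauchy–Schwarz inequality to the first sum in (7). Then (7) is at most
$$NJ\cdot O\big(L^2K^{-1/2}+L^3r^{\alpha/2}\big)=o(NJ/L).\qquad □$$

We can now complete the lower bound.

**Theorem 2.** *For all sufficiently small $r$ and all $n$, every exact 3-stage strategy has redundancy at least $r^{1-\ln2}/\log^{52}(1/r)$.*

*Proof.* Otherwise the assumption made at the beginning of Section 3 holds, and Proposition 1 and Lemmas 5–8 apply.

Draw $(X',Z')$ from the conditional distribution of $(X,Z)$ given $Y^*$, independently of $(X,R,Z)$ once $Y^*$ is given. Let $Y'=\partial X'$. Then $Y^*=Y'\cup\partial Z'$, so (5) gives
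$$F_R(Y^*)\le F_R(Y')+|M_R(Y^*)\cap\partial Z'|. \tag{8}$$

The triple $(X',Z',Y^*)$ has the same distribution as $(X,Z,Y^*)$. Given $Y^*$, the set $M_R(Y^*)$ is independent of $(X',Z')$. By Lemma 8 it is small enough for Lemma 7. Hence the last term in (8) has expectation $o(NJ/L)$.

The set $Y'$ is distributed as $Y$. It may depend on $R$, but $H(R)\le N\log(e|B|/N)=O(NL)$. Therefore
$$|A|-H(Y'\mid R)\le2w+H(R)=O(NL).$$
Applying (6) to both $Y'$ and $Y$, we obtain
$$\mathbb EF_R(Y')-\mathbb EF_R(Y)=O\big(\sqrt{|A|NL}\big)=O(NJ\cdot LK^{-1/2})=o(NJ/L).$$
Now (8) yields $\mathbb EF_R(Y^*)-\mathbb EF_R(Y)=o(NJ/L)$, which contradicts Lemma 8. □

**Remarks:**

(1) We have made no effort to reduce the exponent 52. It remains open whether the logarithmic factor can be removed, so that the optimal redundancy would be $\Theta(r^{1-\ln2})$.

(2) Section 4 concerns nonadaptive designs only. It shows that, for small $r$, any $dL+O(d)$ nonadaptive pools have a loss of more than $dr^{1-\ln2}L^{-52}$ bits. Exactness and the number of stages enter only through Proposition 1.

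(3) With 4 stages, the bulk of the queries can be divided between two stages, and Proposition 1 no longer applies. We do not know whether some fixed number of stages achieves a redundancy $O(r^{\gamma})$ with $\gamma>1-\ln2$.
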